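# The Best Sampling Distribution for Thompson Sampling with Linear Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Sampling for linear contextual bandits draws a parameter from a Gaussian distribution around the least-squares estimate, and plays the best arm for that parameter. For $N$ arms in dimension $d$, with contexts chosen by an adaptive adversary, Agrawal and Goyal bounded its regret by $\tilde O(d\sqrt{T\min\{d,\ln N\}})$. They noted that distributions with similar tails give the same bound. We ask which distribution is best. For horizons above a fixed power of $d$, we show that the best achievable regret is

$$d^{\frac{N+1}{N+2}}\sqrt{T\min\{d,\ln N\}},$$

up to factors polylogarithmic in $d$ and $T$. It is attained by a multivariate Student distribution with two degrees of freedom, which has infinite variance. For two arms this gives $d^{3/4}\sqrt T$, whereas Gaussian sampling has regret $\tilde\Omega(d\sqrt T)$ at every scale. The matching lower bound holds for every prior, and more generally for every way of drawing the parameter from the least-squares statistics.

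## 1 Introduction

In the contextual bandit problem with linear payoffs, a learner repeatedly chooses among $N$ arms, each described by a vector in $\mathbb R^d$. The mean reward of an arm is the inner product of its vector with an unknown parameter. Thompson Sampling (TS), which goes back to Thompson (1933), draws a random guess of the parameter and acts as though the guess were correct. The main design decision is the distribution of the guess.

Agrawal and Goyal (2013) gave the first regret bounds for TS in this problem. They used a Gaussian distribution, about $\sqrt d$ times wider than the usual posterior. Their analysis needs only a concentration inequality and an anti-concentration inequality, and they concluded by observing that any distribution satisfying both would do as well. Abeille and Lazaric (2017) developed this into a general theory. This leaves a question: *can some distribution do better, and what is the best one?*

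We answer this question for every number of arms. With few arms, it pays to give up concentration. If the Gaussian perturbation is multiplied by a heavy-tailed scalar, its typical size can be reduced by a power of $d$. The dependence of the regret on the dimension then falls from $d$ to $d^{3/4}$ for two arms, $d^{4/5}$ for three arms, and $d^{(N+1)/(N+2)}$ in general. To our knowledge, this is the first polynomial improvement on the bound of Agrawal and Goyal for arbitrary contexts that changes only the sampling distribution.

We also show that all of these exponents are optimal. The lower bound allows the distribution to depend in an arbitrary way on the time, the Gram matrix and the least-squares estimate. In particular, once $N\ge\ln d$, no prior improves on the bound of Agrawal and Goyal by more than logarithmic factors.

## 2 Problem setting and algorithm description

### 2.1 Problem setting

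There are $N\ge2$ arms, a known horizon $T\ge 2$, and an unknown $\mu\in\mathbb R^d$ with $\|\mu\|\le1$. At time $t$, an adversary who knows $\mu$ and the history chooses contexts $b_1(t),\dots,b_N(t)$ of norm at most $1$. The learner plays an arm $a(t)$. We write $b_t=b_{a(t)}(t)$ for the vector played.

The learner observes $r_t=b_t^\top\mu+\eta_t$. Conditionally on everything that precedes it, the noise satisfies $\mathbb E e^{\lambda\eta_t}\le e^{\lambda^2R^2/2}$ for all real $\lambda$. We may assume $R\ge1$. The regret is

$$\mathcal R(T)=\sum_{t=1}^T\mathrm{regret}(t),\qquad \mathrm{regret}(t)=\max_i b_i(t)^\top\mu-b_t^\top\mu .$$

The *Gram matrix* of a list of vectors $b$ is $\sum bb^\top$, and $\|x\|_A^2=x^\top Ax$. The least-squares statistics are

$$B(t)=I_d+\sum_{\tau<t}b_\tau b_\tau^\top,\qquad \hat\mu(t)=B(t)^{-1}\sum_{\tau<t}b_\tau r_\tau .$$

### 2.2 Samplers and the Student Sampling algorithm

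**Definition 1.** A *sampler* draws a random seed $\xi$, independently of the environment. At time $t$ it computes

$$\tilde\mu(t)=\phi_t\big(B(t),\hat\mu(t),\xi\big)\in\mathbb R^d$$

and plays the arm with the largest *score* $b_i(t)^\top\tilde\mu(t)$, breaking ties by lowest index. The measurable maps $\phi_t$ are arbitrary and may depend on $d,N,T$.

The seed contains the randomness for all rounds. Under a Gaussian likelihood, the posterior for any prior is a function of $B(t)$ and $\hat\mu(t)$. So TS with any prior, and a Gaussian likelihood of any variance, is a sampler. So are all the perturbation schemes of Abeille and Lazaric (2017).

Our algorithm has a confidence parameter $\delta\in(0,1)$. Set

$$\beta=1+\sqrt{d\ln(1+T)+2\ln(6/\delta)},\qquad v=16R\,\beta^{\frac N{N+2}} .$$

> **Algorithm 1: Student Sampling.** For $t=1,\dots,T$:
> 1. Draw $g\sim\mathcal N(0,I_d)$ and an exponential variable $W$ of mean $1$, independently.
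> 2. Set $\tilde\mu(t)=\hat\mu(t)+vB(t)^{-1/2}g/\sqrt W$.
> 3. Play $a(t)=\arg\max_i b_i(t)^\top\tilde\mu(t)$ and observe the reward.

Thus $\tilde\mu(t)$ has a multivariate Student distribution with two degrees of freedom. The only extra work compared with Gaussian TS is drawing the scalar $W$.

### 2.3 Our Results

**Theorem 1.** *With probability at least $1-\delta$, Student Sampling has regret*

$$\mathcal R(T)=O\Big(R\,\big(d\ln T+\ln\tfrac1\delta\big)^{\frac{N+1}{N+2}}\sqrt{T\min\{d,\ln N\}\ln\tfrac T\delta}\Big).$$

*The implied constant is absolute.*

In the next two theorems, $c>0$ and $d_0$ are absolute constants, $d\ge d_0$, and $T\ge d^{30}$. The instances have $\|\mu\|\le1/2$ and independent $\mathcal N(0,1)$ noise.

**Theorem 2.** *For every $N\ge2$ and every sampler, there is an instance on which*

$$\mathbb E\,\mathcal R(T)\ge\frac{c}{\ln^4 d\,\sqrt{\ln T}}\;d^{\frac{N+1}{N+2}}\sqrt{T\min\{d,\ln N\}} .$$

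*If $N\le\ln d$, there is an instance on which $\mathbb E\,\mathcal R(T)\ge c\,d^{\frac{N+1}{N+2}}\sqrt T/(N\ln d)^2$.*

The improvement in Theorem 1 cannot be obtained by rescaling the Gaussian.

**Theorem 3.** *For every $v\ge0$, possibly depending on $d$ and $T$, there is a two-armed instance on which sampling independently from $\mathcal N(\hat\mu(t),v^2B(t)^{-1})$ has expected regret at least $c\,d\sqrt T/\ln^2d$.*

### 2.4 Related Work

The closest work is by Abeille and Lazaric (2017) and Hamidi and Bayati (2020). The former proved a bound of $\tilde O(d^{3/2}\sqrt T)$ for a class of concentrated perturbations. We use their regret decomposition, and their observation that the played arm is a subgradient of the optimal value.

Hamidi and Bayati showed that Gaussian TS without inflation can have linear regret for exponentially long. Their Section 3.1 describes an adversary who offers an underestimated arm aligned with the estimation error. Our good arm is of this kind, and Theorem 3 is a quantitative form of their argument. Theorem 2 needs further ideas, because heavy tails do find such an arm, and because a general sampler may be able to read it off $B(t)$.

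Algorithms that are not samplers can do better than Theorem 1. OFUL has regret $\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011). SquareCB (Foster and Rakhlin, 2020), which builds on Abe and Long (1999), has regret $\tilde O(\sqrt{NdT})$. So does Feel-Good TS (Zhang, 2022), whose sampling distribution depends on past unplayed contexts. From the last two we borrow the idea of charging regret to the cumulative squared prediction error.

Jin (2026) showed that the minimax regret over all algorithms is $\tilde\Theta(N^{1/4}\sqrt{dT})$ for $N\le d$ and $T\ge d^2$. His lower bound, like ours, proceeds in blocks and plants an arm correlated with the posterior error. His result and ours together determine the cost of using a sampler. For two arms it is a factor of $d^{1/4}$.

For a fixed set of arms, regret $\tilde O(d\sqrt T)$ is attained by uninflated TS under curvature assumptions (Abeille et al., 2025), and by a staged variant in general (Gopalan, 2026). These results do not cover adaptive contexts. Without contexts, the choice of perturbation was studied by Kim and Tewari (2019), and Student posteriors by Honda and Takemura (2014). Student perturbations also appear in the follow-the-perturbed-leader method of Wei (2026).

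## 3 Regret Analysis: Proof of Theorem 1

### 3.1 Challenges and proof outline

Take $R=1$ in this outline. The estimate can be wrong by $\beta\approx\sqrt d$ standard deviations in one direction. The usual analysis asks the sample to make up this error with constant probability, which forces $v\approx\beta$. Our sample does so only rarely.

We compensate with a second property of least squares. A single prediction error can be $\beta$ times its standard deviation. Nevertheless, the squared prediction errors of the *played* arms sum to only $\tilde O(d)$. It therefore suffices to show that large regret makes the algorithm play a badly predicted arm with some small probability.

By convexity, this happens on average when the sample falls in a tube of width $v$ around the ray from $\hat\mu(t)$ through $\mu$, beyond $\mu$. Only $N-1$ coordinates of the sample affect the choice of arm. The Student distribution reaches distance $\beta$ with probability about $(v/\beta)^2$. Staying in the tube in the other $N-2$ directions costs a further factor $(v/\beta)^{N-2}$.

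A change of measure then gives regret about $\big((\beta/v)^{N/2}+v\big)\sqrt{dT}$, where the second term is the cost of perturbing. The two terms balance at $v=\beta^{N/(N+2)}$.

### 3.2 Formal proof

**Definition 2.** Let $s_t=\|b_t\|_{B(t)^{-1}}\le1$ and $\varepsilon_t=b_t^\top(\mu-\hat\mu(t))$. Let $E^\mu(t)$ be the event $\|\mu-\hat\mu(t)\|_{B(t)}\le R\beta$. Write $\mathbb E_t$ for expectation given the history and the contexts at time $t$.

**Lemma 1.** *With probability at least $1-5\delta/6$, the event $E^\mu(t)$ holds for all $t\le T$, and*

$$\sum_t\mathbb E_t s_t^2=O(\beta^2),\qquad \sum_t\mathbb E_t\varepsilon_t^2=O\big(R^2\beta^2\ln(T/\delta)\big).$$

The proof uses standard facts about ridge regression and appears in Appendix A.1. The next lemma compares the tube with the Student distribution.

**Lemma 2.** *Let $k\ge1$ and $\rho\ge1$, and let $o\in\mathbb R^k$ be a unit vector. Take independent $g\sim\mathcal N(0,I_k)$, $W\sim\mathrm{Exp}(1)$, and $\tau$ uniform on $[\rho,2\rho]$. The densities $\nu$ of $\tau o+g$ and $\psi$ of $g/\sqrt W$ satisfy $\nu\le(8\rho)^{k+1}\psi$.*

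*Proof.* Put $p=1+k/2$. Integrating over $W$ gives

$$\psi(z)=(2\pi)^{-k/2}\,\Gamma(p)\,(1+\|z\|^2/2)^{-p}.$$

Let $y=\|z-\tau o\|^2$. Then $1+\|z\|^2/2\le1+\tau^2+y\le5\rho^2(1+y/4)$. By Stirling's lower bound,

$$(1+y/4)^pe^{-y/4}\le e\,(p/e)^p\le e\sqrt{p/(2\pi)}\;\Gamma(p).$$

Since $\int_{\mathbb R}e^{-y/4}d\tau\le2\sqrt\pi$, we obtain

$$\frac{\nu(z)}{\psi(z)}=\frac1{\rho\,\Gamma(p)}\int_\rho^{2\rho}\Big(1+\frac{\|z\|^2}2\Big)^pe^{-y/2}\,d\tau\le e\sqrt{k+2}\;5^{1+k/2}\rho^{k+1}.$$

The coefficient of $\rho^{k+1}$ is below $64$ for $k=1$. It grows by a factor less than $8$ when $k$ increases by one. ∎

**Lemma 3.** *If $E^\mu(t)$ holds, then*

$$\max_i b_i(t)^\top\mu-\mathbb E_t\big[b_t^\top\tilde\mu(t)\big]\le2\beta^{\frac N{N+2}}\sqrt{\mathbb E_t\varepsilon_t^2}.$$

*Proof.* All expectations in this proof are conditional on the history and the current contexts. Put

$$x_i=vB(t)^{-1/2}b_i(t),\qquad u=v^{-1}B(t)^{1/2}(\mu-\hat\mu(t)),\qquad z=g/\sqrt W .$$

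On $E^\mu(t)$ we have $16\|u\|\le\beta^{2/(N+2)}$. Define

$$f(y)=\max_i\{b_i(t)^\top\hat\mu(t)+x_i^\top y\}.$$

Let $i(y)$ be the first maximizer, and let $h(y)=x_{i(y)}^\top u$. The quantity to be bounded is $f(u)-\mathbb Ef(z)$, and $\varepsilon_t=h(z)$.

The function $\lambda\mapsto f(y+\lambda u)$ is convex, and $h(y+\lambda u)$ is a subgradient at $\lambda$. Hence $f(y+u)-f(y)\le h(y+\lambda u)$ for all $\lambda\ge1$. Let $F(\sigma)=\mathbb Ef(\sigma g)$. Jensen's inequality gives $f(u)\le\mathbb Ef(\sigma g+u)$, and so

$$f(u)-F(\sigma)\le\mathbb E\,h(\sigma g+\lambda u)\qquad\text{for all }\sigma>0,\ \lambda\ge1. \tag{1}$$

Let $P$ be the orthogonal projection onto the span of the differences $x_i-x_1$. This span has dimension $k\le N-1$, and $h(y)$ depends only on $Py$.

*Case 1: $\|Pu\|\le1/2$.* Use (1) with $\lambda=1$ and $\sigma=W^{-1/2}$. The likelihood ratio of $\mathcal N(Pu,\sigma^2I)$ to $\mathcal N(0,\sigma^2I)$ has second moment $e^{\|Pu\|^2/\sigma^2}\le e^{W/4}$. By Cauchy–Schwarz,

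$$f(u)-\mathbb Ef(z)\le\sqrt{\mathbb Ee^{W/4}}\sqrt{\mathbb Eh(z)^2}=\sqrt{4/3}\,\sqrt{\mathbb Eh(z)^2}.$$

*Case 2: $\|Pu\|>1/2$.* The function $F$ is even and convex, hence nondecreasing on $[0,\infty)$. Therefore

$$\mathbb Ef(z)=\mathbb EF(W^{-1/2})\ge F(\mathbb EW^{-1/2})=F(\sqrt\pi)\ge F(1).$$

Use (1) with $\sigma=1$, and average over $\lambda$ uniform on $[2,4]$. Then $P(g+\lambda u)$ has the density $\nu$ of Lemma 2 with $\rho=2\|Pu\|$, while $Pz$ has density $\psi$. Thus

$$f(u)-\mathbb Ef(z)\le\sqrt{\mathbb Eh(g+\lambda u)^2}\le(16\|u\|)^{N/2}\sqrt{\mathbb Eh(z)^2}\le\beta^{\frac N{N+2}}\sqrt{\mathbb Eh(z)^2}.\qquad∎$$

The infinite variance of the sample costs only a logarithm.

**Lemma 4.** *With $\gamma=\min\{d,4\ln(2N)\}$,*

$$\mathbb E_t\big[b_t^\top(\tilde\mu(t)-\hat\mu(t))\big]\le v\sqrt\gamma\,\Big(\sqrt{(1+\ln T)\,\mathbb E_ts_t^2}+2/\sqrt T\Big).$$

*Proof.* With $x_i$ as above, let $G=\max_i|x_i^\top g|/\|x_i\|$, where $0/0=0$. We have $G\le\|g\|$ and $\mathbb E_te^{G^2/4}\le\sqrt2N$, so $\mathbb E_tG^2\le\gamma$. The variable being averaged is at most $vs_tG/\sqrt W$, and $G$ is independent of $W$.

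On $\{W\ge1/T\}$, use Cauchy–Schwarz and $\mathbb E[W^{-1};W\ge1/T]\le1+\ln T$. On the complement, use $s_t\le1$ and $\mathbb E[W^{-1/2};W<1/T]\le2/\sqrt T$. ∎

**Proof of Theorem 1.** Write

$$\mathrm{regret}(t)=\Big(\max_ib_i(t)^\top\mu-b_t^\top\tilde\mu(t)\Big)+b_t^\top\big(\tilde\mu(t)-\hat\mu(t)\big)-\varepsilon_t .$$

On the event of Lemma 1, Lemmas 3 and 4 and Cauchy–Schwarz give

$$\begin{aligned}\sum_t\mathbb E_t\,\mathrm{regret}(t)&\le3\beta^{\frac N{N+2}}\sqrt{T\sum_t\mathbb E_t\varepsilon_t^2}+v\sqrt{\gamma T}\,\Big(\sqrt{(1+\ln T)\sum_t\mathbb E_ts_t^2}+2\Big)\\&=O\Big(R\,\beta^{\frac{2(N+1)}{N+2}}\sqrt{\gamma T\ln(T/\delta)}\Big).\end{aligned}$$

Each $\mathrm{regret}(t)$ lies in $[0,2]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/6$, the regret exceeds the left side by at most $\sqrt{8T\ln(6/\delta)}$. ∎

## 4 Lower Bound: Proof of Theorem 2

### 4.1 Challenges and proof outline

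The adversary offers a short *good arm* that points along the estimation error. Only a widely perturbed sample can prefer this arm. The adversary places it near the center of a simplex of $N-1$ longer arms, which we call a *screen*. To play the good arm, a wide sample must also be nearly orthogonal to the $N-2$ directions of the screen. In other rounds the adversary offers a *trap*, a long bad arm that wide samples often play. A sampler with few wide samples misses the good arm, and one with many pays for the traps.

The difficulty is that the good arm does get played, and then it enters $B(t)$. An arbitrary sampler might extract it from there. It might even use its choices of arms to store information in $B(t)$.

We prevent this in two ways. First, the adversary completes every choice with forced plays, so that within a block the sampler controls only two counters. Second, an initial random contribution to $B(t)$ hides the block's vectors for each fixed value of the counters. A union bound over the counters then applies.

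### 4.2 Formal proof

Assume for now that $N\le\ln d$. Throughout, $d$ is large, and $o(1)$ tends to zero with $d$, uniformly in the other parameters. Set

$$n=d-1,\quad m=\lceil80\ln d\rceil,\quad J=\Big\lfloor\frac{n-1}m\Big\rfloor,\quad q=\big\lceil d^{\frac2{N+2}}\big\rceil,\quad M=Jq,\quad L=3mM+d,$$

$$K=\Big\lfloor\frac{T-2d^9}L\Big\rfloor,\qquad\omega=\sqrt{\frac nK},\qquad\kappa=\frac1{4N\sqrt q},\qquad\kappa_*=\frac{\kappa}{Nm\sqrt q}=\frac1{4N^2mq}.$$

Then $q\le2\sqrt d$ and $K\ge T/(8dq)\ge d^{28}$. Write vectors of $\mathbb R^d$ as pairs in $\mathbb R\times\mathbb R^n$. Draw

$$\mu=(1/4,\mu'),\qquad\mu'\sim\mathcal N(0,I_n/K).$$

To *force* a vector means to make all $N$ contexts equal to it. Menus with fewer than $N$ vectors are padded by repetition.

**The prelude.** Let $Z=d^7(dI_d+Z')$, where $Z'$ is symmetric and its entries on and above the diagonal are independent and uniform on $[-1,1]$. Then $0\preceq Z\preceq2d^8I_d$. In the first $2d^9$ rounds, the adversary forces vectors of norm at most $1$ with Gram matrix $Z$, using $2d^8$ rounds for each eigenvector.

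**The blocks.** Next come blocks $k=0,\dots,K-1$ of $L$ rounds each. Any rounds left over force $0$. The vectors played in each block will have Gram matrix exactly $I_d$.

Let $Y_k=\sum b_tr_t$, summed over blocks $0,\dots,k-1$. Condition on $\mu$, the seed and the prelude. For fixed $x$, the variable $\exp\sum\big(x^\top b_t\eta_t-(x^\top b_t)^2/2\big)$, with the sum over the same rounds, has mean one. Also $\sum(x^\top b_t)^2=k\|x\|^2$. Hence the conditional law of $Y_k$ is $\mathcal N(k\mu,kI_d)$, whatever the sampler does.

Fix block $k$. Let $\bar\mu$ consist of the last $n$ coordinates of $Y_k/(K+k)$, and let $w=\mu'-\bar\mu$. By Gaussian conditioning, $w\sim\mathcal N(0,I_n/(K+k))$, independently of $(Y_k,Z,\xi)$.

The adversary sets $u_0=w/\|w\|$, and completes it uniformly at random to an orthonormal basis $U=(u_0,\dots,u_{n-1})$. Thus $U$ is Haar distributed and independent of $(Y_k,Z,\xi)$. Split $\{1,\dots,Jm\}$ into groups $I_1,\dots,I_J$ of size $m$, and let $H_j=\mathrm{span}\{u_i:i\in I_j\}$.

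**Definition 3.** The block uses the following lists of vectors, called *packets*.

- For each $s\le M$, a *sign packet*: the two vectors $(-1/(4\sqrt M),0)$ and $(1/(4\sqrt M),0)$, in this order.
- For each $s\le M$, a *screen packet*: $(0,\kappa y_0),\dots,(0,\kappa y_{N-2})$. Here $y_1,\dots,y_{N-2}$ are fresh independent uniform unit vectors in $H_{\lceil s/q\rceil}$, and $y_0=-\sum_{i\ge1}y_i$.
- $20q^2$ *good packets*, each consisting of the single vector $b^*=\kappa_*(-\omega,u_0)$.
- For each $j\le J$, a *trap packet*: the $2m$ vectors $\frac14\big(-\omega/(4\sqrt m),\pm u_i\big)$ with $i\in I_j$.

Each entry of a packet is played at most once. We may therefore attach its reward noise to it in advance.

The block begins with $M$ *cycles* of $3m$ rounds. The first round of cycle $s$ is its *test round*. In it, the adversary offers one of three menus, chosen uniformly at random:

(a) sign packet $s$;

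(b) screen packet $s$, together with the first unused good packet if one is left;

(c) the vector $0$, together with a uniformly random vector of the first unused trap packet if one is left.

The adversary then forces the unplayed vectors of sign packet $s$ and screen packet $s$. If a trap vector was played, it also forces the rest of that trap packet. It forces $0$ in the remaining rounds of the cycle.

The four kinds of packets have total Gram matrices of norm at most $1/8$, $\;q\kappa^2N^2=1/16$, $\;40q^2\kappa_*^2\le1/8$ and $1/8$, respectively. Here we used the orthogonality of the $H_j$, and the cancellation of cross terms within each trap packet. These bounds sum to less than $1$. So the last $d$ rounds of the block can force vectors that bring its Gram matrix to exactly $I_d$. All the vectors offered have norm at most $1$.

**Definition 4.** A *position* is a triple $(s,j,j')$ with $1\le s\le M$, $\;0\le j\le J$ and $0\le j'\le20q^2$. Its packets are the first $s-1$ sign and screen packets, the first $j$ trap packets and the first $j'$ good packets. Let $D$ be their Gram matrix. Let $V$ be the sum of vector times reward over these packets and the prelude. The *state* of the position is

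$$B=(k+1)I_d+Z+D,\qquad\hat\mu=B^{-1}(Y_k+V).$$

There are at most $d^4$ positions. In the test round of cycle $s$, the pair $(B(t),\hat\mu(t))$ is the state of some position $(s,j,j')$.

**Definition 5.** A vector $x\in\mathbb R^n$ is *generic* if

$$\max_i|u_i^\top x|\le\sqrt{m/n}\,\|x\|\qquad\text{and}\qquad\max_{i\in I_j}|u_i^\top x|\ge\frac{\|x\|}{2\sqrt n}\quad\text{for every }j.$$

A vector $x$ independent of $U$ is generic with probability at least $1-d^{-8}$. Indeed, $U^\top x$ has the law of $\|x\|g/\|g\|$ for a standard Gaussian $g$. Outside an event of probability $e^{-\Omega(d)}$, we have $\sqrt n/2\le\|g\|\le2\sqrt n$. A failure then requires some $|g_i|>\sqrt m/2$, or a whole group with $|g_i|<1$. These events have total probability at most $2ne^{-m/8}+n(0.69)^m$.

**Lemma 5.** *Let $k\ge K/2$. For each position, fix a measurable $\mathbb R^n$-valued function of its state and the seed. With probability $1-o(1)$, the values of all these functions are generic.*

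*Proof.* Fix a position. We compare the law of $(U,\xi,Z+D,Y_k+V)$ with that of $(U,\xi,Z,Y_k)$ in three steps. Recall that shifting a Gaussian of covariance $\Sigma$ by $x$ changes it by at most $\frac12\|x\|_{\Sigma^{-1}}$ in total variation.

The conditional law of $Y_k$ found above does not depend on the noise in the prelude. Hence $V=(Z+D)\mu+\zeta$, where $\zeta\sim\mathcal N(0,Z+D)$ conditionally on $(\mu,\xi,Z,Y_k,U,D)$. First, replace $V$ by $V^0=(Z+D)(1/4,0)+\zeta$. The cost in total variation is at most

$$\tfrac12\,\mathbb E\|(0,\mu')\|_{Z+D}\le\tfrac12\sqrt{3d^8n/K}\le d^{-9}.$$

Second, drop $V^0$. The vector $Y_k$ is independent of $(U,\xi,Z,D,V^0)$, and is Gaussian with covariance at least $kI_d$. Since $\mathbb E\|V^0\|\le d^8$, the cost is at most $d^8/(2\sqrt k)\le d^{-6}$.

Third, drop $D$. The matrix $Z$ is independent of $(U,\xi,D,Y_k)$. Its free entries are independent and uniform on intervals of length $2d^7$, while the entries of $D$ lie in $[-1,1]$. The cost is at most $d^{-5}/2$.

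Under the final law, $U$ is independent of the state and the seed. So under the original law, the value is generic with probability at least $1-d^{-5}$. A union bound over the positions completes the proof. ∎

**Lemma 6.** *With probability $1-o(1)$, we have $\|\mu'\|\le4\omega$, the mean reward of $b^*$ exceeds that of every screen vector by at least $\kappa_*\omega/8$, and every trap vector has mean reward at most $-\omega/(128\sqrt m)$.*

*Proof.* The vector $\bar\mu$ is independent of $U$, and is centered Gaussian with covariance at most $I_n/K$. With probability $1-o(1)$, it is generic, $\|\bar\mu\|\le2\omega$, and $0.6\,\omega\le\|w\|\le2\omega$. Then $u_0^\top\mu'\ge\omega/2$, and $|u_i^\top\mu'|\le2\omega\sqrt{m/n}$ for $i\ge1$.

So $b^*$ has mean at least $\kappa_*\omega/4$. A screen vector has mean at most $2\kappa Nm\omega/\sqrt n$. This is at most $\kappa_*\omega/8$, because $16N^2m^2\sqrt q\le\sqrt n$. A trap vector has mean at most $-\omega/(64\sqrt m)+\frac12\omega\sqrt{m/n}$, and $64m\le\sqrt n$. ∎

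**Definition 6.** A sample $\tilde\mu(t)=(\theta_0,\theta)$ is *regular* if $\theta_0>0$ and $\theta$ is generic. It is *wide* if it is regular and $\omega\theta_0\le\sqrt{m/n}\,\|\theta\|$.

**Lemma 7.** *Condition on $\mu$, $U$, the seed, and the history before a test round.*

1. *If the sample is regular but not wide, then $b^*$ is not played.*
2. *If the sample is wide, then $b^*$ is played with probability at most $\frac13q^{-(N-2)/2}$.*
3. *If the sample is wide and a trap packet is left, then a trap vector is played with probability at least $1/(6m)$.*

*Proof.* The score of $b^*$ is at most $\kappa_*(\sqrt{m/n}\,\|\theta\|-\omega\theta_0)$, which is negative if the sample is not wide. The scores of the screen vectors sum to zero, so one of them is nonnegative. This proves part 1.

For part 2, put $\tau=(\kappa_*/\kappa)\sqrt{m/n}\,\|\theta\|$. Playing $b^*$ requires menu (b), and requires $y_i^\top\theta\le\tau$ for all $i$. Since the $y_i$ sum to zero, each $y_i^\top\theta$ must then lie in $[-(N-2)\tau,\tau]$.

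A coordinate of a uniform unit vector in $\mathbb R^m$ has density at most $\sqrt m/2$. The projection of $\theta$ on each $H_j$ has norm at least $\|\theta\|/(2\sqrt n)$. So the variables $y_1^\top\theta,\dots,y_{N-2}^\top\theta$ are independent, with densities at most $\sqrt{mn}/\|\theta\|$. Each falls in the interval with probability at most

$$N\tau\sqrt{mn}/\|\theta\|=Nm\kappa_*/\kappa=q^{-1/2}.$$

For part 3, some vector of the current trap packet has score at least

$$\frac14\Big(\frac{\|\theta\|}{2\sqrt n}-\frac{\omega\theta_0}{4\sqrt m}\Big)\ge\frac{\|\theta\|}{16\sqrt n}>0.$$

This vector is offered against $0$ with probability $1/(6m)$. ∎

**Lemma 8.** *The expected regret in each block $k\ge K/2$ is $\Omega(J\omega/(N^2m))$.*

*Proof.* Suppose first that, with probability at least $1/10$, some test round has $\theta_0\le0$. In the first such round, menu (a) is offered with probability $1/3$. The sampler then plays the worse vector, with regret $1/(8\sqrt M)\ge J\omega$. This proves the lemma in this case, so assume the contrary.

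Call a test round *exposed* if its sample is wide and a trap packet is left. There are only $J$ trap packets, so by Lemma 7 the expected number of exposed rounds is at most $6mJ\le6d$. The expected number of plays of $b^*$ in exposed rounds is therefore at most

$$2d\,q^{-(N-2)/2}\le2q^2 .$$

This is the step that determines $q$. By Markov's inequality, with probability at least $9/10$ there are fewer than $20q^2$ such plays.

Together with Lemma 5, this shows that the following all hold with probability at least $1/2$:

- every test round has a regular sample;
- the conclusions of Lemma 6 hold;
- menu (b) is chosen at least $M/4$ times;
- $b^*$ is played fewer than $20q^2$ times in exposed rounds.

Consider this event. If all $J$ trap packets are used, the regret is at least $J\omega/(128\sqrt m)$.

Otherwise, every play of $b^*$ occurs in an exposed round, so the good packets never run out. In at least $M/4-20q^2\ge M/8$ rounds, the sampler plays a screen vector while $b^*$ is offered. The regret is then at least $M\kappa_*\omega/64=J\omega/(256N^2m)$. ∎

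The factor $\sqrt{\min\{d,\ln N\}}$ matters only for very large $N$. That range is covered by the following lemma, proved in Appendix A.2.

**Lemma 9.** *Let $N\ge 2$ be arbitrary, and let $p=\min\{d,\lfloor\log_2(N-1)\rfloor\}$. There is an absolute constant $C$ such that, if $p\ge C\ln T$, every sampler has expected regret $\Omega(d\sqrt{Tp/\ln T})$ on some instance.*

**Proof of Theorem 2.** For $N\le\ln d$, summing Lemma 8 over the blocks gives expected regret

$$\Omega\Big(\frac{KJ\omega}{N^2m}\Big)=\Omega\Big(\frac{d\sqrt{dK}}{N^2m^2}\Big)=\Omega\Big(\frac{d\sqrt{T/q}}{N^2m^2}\Big)=\Omega\bigg(\frac{d^{\frac{N+1}{N+2}}\sqrt T}{(N\ln d)^2}\bigg). \tag{2}$$

The event $\|\mu\|>1/2$ contributes at most $2T\,\mathbb E[\|\mu\|;\|\mu\|>1/2]\le Te^{-\Omega(K)}\le1$, since $K\ge\sqrt T$. So (2) also holds for some fixed $\mu$ with $\|\mu\|\le1/2$. This is the second assertion.

For the first assertion, use Lemma 9 if $p\ge C\ln T$. Otherwise $\min\{d,\ln N\}=O(\ln T)$, and we apply (2) with $N'=\min\{N,\lfloor\ln d\rfloor\}$ distinct arms. If $N'<N$, then $d^{1/(N'+2)}\le e$, so the change of exponent costs only a constant factor. ∎

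Theorem 3 uses the same construction with $q=1$. The details are in Appendix A.3.

## 5 Conclusions

We determined, up to logarithmic factors, the best regret that TS with linear payoffs can achieve through its choice of sampling distribution. For a fixed number of arms, a Student distribution improves the Gaussian bound by a factor of $d^{1/(N+2)}$, and no sampler improves it further. For $N\ge\ln d$, the Gaussian is already optimal.

Our lower bounds assume $T\ge d^{30}$. We have not optimized this exponent, and the answer for short horizons may differ. The lower bounds also rely on an adaptive adversary, so the best distribution for contexts fixed in advance remains open. Finally, the Student distribution used here is not derived from a prior. We do not know whether an exact posterior for a fixed prior attains the same rate.

## Appendix A

### A.1 Proof of Lemma 1

We use five events, each of probability at least $1-\delta/6$.

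The first is given by Theorem 2 of Abbasi-Yadkori et al. (2011). It states that, simultaneously for all $t$,

$$\|\mu-\hat\mu(t)\|_{B(t)}\le R\sqrt{\ln\det B(t)+2\ln(6/\delta)}+1 .$$

Since $\ln\det B(T+1)\le d\ln(1+T)$, this implies $E^\mu(t)$ for all $t\le T$. Moreover, deterministically,

$$\sum_ts_t^2\le2\sum_t\ln(1+s_t^2)=2\ln\det B(T+1)\le2\beta^2 .$$

Let $Q_t=\|\mu-\hat\mu(t)\|_{B(t)}^2$, so that $Q_1\le1$. The vector $B(t)(\mu-\hat\mu(t))$ changes by $-b_t\eta_t$ in round $t$. As in the analysis of online ridge regression (Azoury and Warmuth, 2001), the Sherman–Morrison formula gives

$$Q_{t+1}-Q_t=\frac{s_t^2\eta_t^2-2\varepsilon_t\eta_t-\varepsilon_t^2}{1+s_t^2}. \tag{3}$$

The second event is $\max_t\eta_t^2\le2R^2\ln(12T/\delta)$. The third is

$$-\sum_t\frac{2\varepsilon_t\eta_t}{1+s_t^2}\le\frac12\sum_t\frac{\varepsilon_t^2}{1+s_t^2}+4R^2\ln\frac6\delta,$$

which follows from the sub-Gaussian exponential supermartingale with parameter $1/(4R^2)$. On these events, summing (3) and using $Q_{T+1}\ge0$ gives $\sum_t\varepsilon_t^2=O(R^2\beta^2\ln(T/\delta))$.

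Finally, adapted variables $X_t\in[0,A]$ satisfy $\mathbb E_te^{-X_t/A}\le e^{-\mathbb E_tX_t/(2A)}$. So with probability at least $1-\delta/6$,

$$\sum_t\mathbb E_tX_t\le2\sum_tX_t+2A\ln(6/\delta).$$

The last two events are this inequality for $X_t=s_t^2$ with $A=1$, and for $X_t=\varepsilon_t^2\,\mathbf 1\{E^\mu(t)\}$ with $A=R^2\beta^2$. ∎

### A.2 Proof of Lemma 9

With this many arms, the good arm can be hidden completely. Hiding a long spike from linear optimization is a familiar device in oracle lower bounds for convex bodies; see Brieden et al. (2001).

We reset the notation. Let

$$\kappa=\frac1{2\sqrt d},\qquad\sigma^2=\frac d{\kappa^2T},\qquad\alpha=\frac18\sqrt{\frac p{\ln T}},\qquad\mu\sim\mathcal N(0,\sigma^2I_d).$$

In the *reference run*, each round offers the $2^p$ vectors $\kappa p^{-1/2}\sum_{i\le p}\pm o_i$, for a fresh uniformly random orthonormal system $o_1,\dots,o_p$.

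Given the seed and the history of this run, $\mu$ is Gaussian with covariance $\Sigma_t=(\sigma^{-2}I_d+\sum_{\tau<t}b_\tau b_\tau^\top)^{-1}$ and mean $\Sigma_t\sum_{\tau<t}b_\tau r_\tau$. We have

$$\Sigma_t\preceq\sigma^2I_d,\qquad\operatorname{tr}\Sigma_t\ge d^2/\operatorname{tr}\Sigma_t^{-1}\ge d\sigma^2/2 .$$

Let $w_t$ be $\mu$ minus this mean, and let $b_t^*=\kappa\alpha w_t/(\sigma\sqrt d)$. The actual adversary computes $b_t^*$ by the same formulas. It offers the same $2^p$ vectors, and adds $b_t^*$ as the last arm whenever $\|b_t^*\|\le1$.

Let $\mathcal E$ be the event that, in every round of the reference run,

$$\|w_t\|\le2\sigma\sqrt d\qquad\text{and}\qquad b_t^{*\top}\tilde\mu(t)\le\frac\kappa4\sqrt{\frac pd}\,\|\tilde\mu(t)\|\le b_t^\top\tilde\mu(t).$$

We bound the probability that each inequality fails in a given round.

- The first fails with probability $e^{-\Omega(d)}$.
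- The score of $b_t^*$ is conditionally a centered Gaussian with standard deviation at most $\kappa\alpha\|\tilde\mu(t)\|/\sqrt d$. So the second fails with probability at most $T^{-2}$.
- The score of $b_t$ has the law of $\kappa p^{-1/2}\|\tilde\mu(t)\|\sum_{i\le p}|g_i|/\|g\|$ with $g\sim\mathcal N(0,I_d)$. So the third fails with probability $e^{-\Omega(p)}$.

For large $C$, it follows that $\Pr(\mathcal E^c)=O(1/T)$.

On $\mathcal E$, the two runs coincide, $b_t^*$ is always offered, and $\|\mu\|=\|w_1\|\le1/2$. The regret at time $t$ is then at least $X_t=(b_t^*-b_t)^\top\mu$. In the reference run,

$$\mathbb EX_t\ge\frac{\kappa\alpha\,\mathbb E\operatorname{tr}\Sigma_t}{\sigma\sqrt d}-\kappa\sigma\sqrt p\ge\frac{\kappa\alpha\sigma\sqrt d}4=\frac{\alpha d}{4\sqrt T},$$

where we used $d\ge C\ln T$. Also $\mathbb E(w_t^\top\mu)^2=O(\sigma^4d^2)$ and $\mathbb E(b_t^\top\mu)^2\le\kappa^2\sigma^2p$, so $\mathbb EX_t^2=O(\alpha^2d^2/T)$.

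By Cauchy–Schwarz, $\mathbb E[X_t;\mathcal E]\ge\alpha d/(8\sqrt T)$. Summing over $t$ and fixing a suitable $\mu$ gives expected regret at least $\alpha d\sqrt T/8$. ∎

### A.3 Proof of Theorem 3

Use the construction of Section 4.2 with $N=2$ and $q=1$, so that $M=J$. The construction and Lemmas 5 and 6 need only $1\le q\le2\sqrt d$. Fix a block $k\ge K/2$.

The state of every position satisfies $(K/2)I_d\preceq B\preceq2KI_d$ and

$$\hat\mu-\mu=B^{-1}(Y_k-k\mu+\zeta-\mu),$$

with $\zeta$ as in the proof of Lemma 5. With probability $1-o(1)$, the conclusions of Lemma 6 hold, $\|Y_k-k\mu\|\le2\sqrt{dk}$, and $\|\zeta\|\le d^{10}$ for all positions. Then $\|\hat\mu-(1/4,0)\|\le9\omega$ in every position. By Lemma 5, with probability $1-o(1)$ the last $n$ coordinates of $\hat\mu$ also form a generic vector in every position.

In any such state the scores are Gaussian, and they satisfy the following bounds.

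- The score of $b^*$ has mean at most $-\kappa_*\omega/5$ and standard deviation at most $2v\kappa_*\omega/\sqrt n$.
- The score of a trap vector has mean at least $-\omega/(32\sqrt m)$ and standard deviation at least $v\omega/(6\sqrt n)$.

For $N=2$, each of these vectors is offered against the vector $0$.

Suppose $v\le\frac1{10}\sqrt{n/m}$. Then $b^*$ is played with probability at most $e^{-m/2}$ in each such test round. So with probability $1-o(1)$ it is never played in the block, although it is offered at least $J/4$ times. The regret in the block is $\Omega(J\kappa_*\omega)=\Omega(J\omega/m)$.

Suppose instead $v>\frac1{10}\sqrt{n/m}$. Then an offered trap vector is played with probability at least $\Pr(\mathcal N(0,1)>2)$. A trap packet is left in every test round, since $M=J$. By the Azuma–Hoeffding inequality, $\Omega(J)$ trap packets are used with probability $1-o(1)$. The regret in the block is $\Omega(J\omega/\sqrt m)$.

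In both cases, summing over the blocks and fixing $\mu$ as in the proof of Theorem 2 gives expected regret $\Omega(d\sqrt T/\ln^2d)$. ∎
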